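# Under Hard Budgets, the Optimal Decoder is Truncated Tilted Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted temperature maximizes pass@$k$ subject to an entropy floor and a cross-entropy ceiling that hold on average over samples. We ask what changes when both budgets must hold on every sequence the decoder can emit. The optimal decoder then truncates the vocabulary and tilts by its own probability of passing, in place of a free energy. For finite-context models, the asymptotically feasible budgets are given by a recursion in which a weak $L^1$ norm replaces the partition function. To compute pass rates, we pool the two budgets into $K$ nats of divergence per sequence from a reference sampler with pass rate $u$. If no single token is decisive, the best pass rate is asymptotically $\Phi(\Phi^{-1}(u)+\sqrt{2K})$, whatever the model and the verifier. Without this assumption, we find the exact worst case for rarely solved tasks. As $u\to0$ with $K=\kappa\log(1/u)$ and $\kappa\ne1$, it is the least probability that a convex combination of independent unit exponentials is at most $\kappa$. This equals $0$ for $\kappa<1$ and $1-e^{-\kappa}$ for $\kappa>3/2$, whereas averaged budgets give $\min(\kappa,1)$.

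## 1 Introduction

Samples from a language model are read one at a time, but the constraints used to design decoders are usually averages. Papagiannis, Grama and Szpankowski (2026), henceforth PGS, maximize pass@$k$ under an entropy floor that protects diversity and a cross-entropy ceiling that protects plausibility. Both constraints in their program (PE) are expectations. A decoder may therefore put constant probability on one string and recover the lost entropy on its other samples (Remark 1).

Their online algorithm J-EOS works instead with entropies and cross-entropies summed along the prefix being generated. This suggests placing the budgets on such sums, which gives the *hard-budget* program

$$
\max_q\ \mathrm{pass}@k(q)\quad\text{s.t.}\quad
\sum_{t=1}^n H\big(q_t(\cdot\mid w^{t-1})\big)\ge n\beta,\quad
\sum_{t=1}^n \mathrm{CE}\big(q_t(\cdot\mid w^{t-1}),p_t(\cdot\mid w^{t-1})\big)\le n\gamma
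\quad\text{whenever } q(w^n)>0. \tag{HB}
$$

The convex duality that solves (PE) with two prices does not apply here. There are two constraints for each sequence in the support, and the support is itself a decision. Slack cannot be moved between branches of the token tree. Moreover, the decoder pays for making a token likely even when that token is not drawn.

**Contributions.** PGS give the form of their optimum, a feasibility criterion and a logistic formula for the pass rate. We find the counterpart of each.

(i) *The form of the optimum (Section 3.1).* It is a truncated tilted temperature whose potential is an ordinary pass probability (Theorem 1).

(ii) *The feasible budgets (Section 3.2).* We determine the limiting feasible region for every finite-context model and give a decoder that attains it. The frontier of (PE) is out of reach at every exponent where per-token and sequence-level temperature differ (Theorem 2).

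(iii) *A probit law for the pass rate (Section 3.3).* Under a pooled budget, all instances without decisive tokens have the same trade-off between budget and success (Theorem 3).

(iv) *The exact worst case for rarely solved tasks (Section 3.4).* With no assumption on the model or the verifier, we find the best guarantee a pooled budget allows. Conjunctions of disjunctions are extremal (Theorem 4).

**Related work.** Sima et al. (2026) meet a cross-entropy budget online, for conditionals that do not react to the sampled tokens. Anchored Decoding (He et al., 2026) enforces a divergence budget along each sequence as a tractable surrogate for an averaged one. Theorems 3 and 4 quantify what any such surrogate gives up in pass rate. Tilting by expected reward (Mudgal et al., 2024) is suboptimal under an averaged budget (Zhou et al., 2025), and Einbinder et al. (2026) study truncation by a value function.

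Sample-path constraints in control go back at least to Ross and Varadarajan (1989). Our reduction of two objectives to weighted sums follows Blackwell (1956) and its use in mean-payoff games (Chatterjee and Velner, 2013).

For exactly Gaussian steps, the upper bound in Theorem 3 corresponds to fully adaptive composition in differential privacy (Smith and Thakurta, 2022; Koskela et al., 2022). The same expression is the Gaussian isoperimetric lower bound (Borell, 1975), where the perturbation may look at the whole sequence. Martingale approaches to that inequality (Barthe and Maurey, 2000; Eldan, 2015) and online concentration of measure (Etesami et al., 2020) motivate our argument. We obtain matching upper and lower bounds for causal decoders, with arbitrary dependence between tokens. The exponentials in Theorem 4 arise from a discrete form of the time change of Meyer (1971).

## 2 Problem Formulation

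Let $\mathcal W$ be a finite alphabet and write $h=w^{t-1}$ for a prefix. The base model has conditionals $p_t(w\mid h)\ge\rho>0$, and $B:=\log(1/\rho)$. The verifier is $U:\mathcal W^n\to\{0,1\}$. A decoder $q$ assigns a distribution $q_t(\cdot\mid h)$ to each prefix and may depend on $p$ and $U$. Its pass rate is $u_q=\mathbb E_qU$. Since $\mathrm{pass}@k(q)=1-(1-u_q)^k$, it suffices to maximize $u_q$.

Both $H(q_t)$ and $\mathrm{CE}(q_t,p_t)=-\sum_w q_t\log p_t$ lie in $[0,B]$, so we take $\beta,\gamma\in[0,B]$. We often use the Gibbs inequality: for nonnegative weights $\nu$,

$$
\mathbb E_q f-\mathrm{KL}(q\|\nu)\le\log\sum_w\nu(w)e^{f(w)},\qquad\text{with equality for } q\propto\nu e^f. \tag{1}
$$

For $a\ge0$, the remaining-horizon factor of PGS obeys the linear recursion $\Psi_a(h)=\sum_wp_t(w\mid h)^a\Psi_a(hw)$. Its counterpart here uses the weak $L^1$ norm:

$$
\Xi_a(h)=\max_{\tau>0}\ \tau\sum_{w:\ \Xi_a(hw)\ge\tau}p_t(w\mid h)^a,\qquad \Xi_a(w^n)=1. \tag{2}
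$$

**Lemma 1 (Max–min recursion).** *The largest value of $\sum_t[H(q_t)-a\,\mathrm{CE}(q_t,p_t)]$ that a decoder started at $h$ can guarantee on its whole support is $\log\Xi_a(h)$. With $\tau_h$ a maximizer in (2), it is guaranteed by*

$$
q_t(w\mid h)\propto p_t(w\mid h)^a\,\mathbf 1[\Xi_a(hw)\ge\tau_h]. \tag{3}
$$

*Proof.* Use backward induction. By (1), the best step with support $A$ is proportional to $p_t^a$ on $A$ and earns $\log\sum_{w\in A}p_t(w\mid h)^a$. Subtrees are disjoint, so the best guarantee afterwards is $\min_{w\in A}\log\Xi_a(hw)$. For a given minimum, the best $A$ is the whole superlevel set. ∎

To study pass rates, we pool the budgets. Given a full-support reference sampler $r$, possibly prefix-dependent, put $D_t=\mathrm{KL}(q_t\|r_t)$ at the current prefix and define

$$
v_r(K):=\max\Big\{u_q:\ \sum_{t=1}^nD_t\le K\ \text{ whenever } q(w^n)>0\Big\}.
$$

Let $v_{\rm HB}$ denote the optimal pass rate in (HB).

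**Proposition 1 (Pooling the budgets: Proof in Appendix A).**

*(a) If (HB) is feasible, then $v_{\rm HB}\le v_p(n(\gamma-\beta))$. Equality holds when $p$ is uniform and $\gamma=\log|\mathcal W|$.*

*(b) Let $p$ be prefix-independent, and let $r_t\propto p_t^a$, with $a>0$, satisfy $\sum_tH(r_t)=n\beta$. Suppose $K:=a\big(n\gamma-\sum_t\mathrm{CE}(r_t,p_t)\big)>0$. Then $v_{\rm HB}\le v_r(K)$.*

*(c) In (b), suppose also that $U$ reads only the first $n_0$ tokens. Put $\Sigma=\sum_{t>n_0}\mathrm{Var}_{r_t}(\log p_t)$ and $x_0=K/a+B\sqrt{n_0K}$. If $\Sigma\ge\max(Bx_0,x_0^2/K)$, then $v_{\rm HB}\ge v_r(K-x_0^2/\Sigma)$.*

For a fixed non-uniform i.i.d. model and fixed $a$, pooling thus changes the budget by a vanishing fraction whenever $K+n_0=o(n)$.

**Remark 1 (The hard floor prevents collapse).** Let $p$ be uniform and $0<\beta<\gamma=\log|\mathcal W|$. Any point mass with weight $1-\beta/\gamma$, mixed with $p$, is feasible for (PE) by concavity of entropy. Under (HB), fix a sequence in the support and let $y$ be the average of $1-q_t(w_t\mid w^{t-1})$ along it. Fano's inequality and concavity give $\beta\le H(y,1-y)+y\log|\mathcal W|$. Hence $y\ge c(\beta,|\mathcal W|)>0$, and $q(w^n)\le e^{-cn}$.

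## 3 Main Results

Sections 3.1 and 3.2 treat (HB) with its two separate budgets. Sections 3.3 and 3.4 evaluate $v_r(K)$.

### 3.1 Optimal Distribution

**Theorem 1 (Truncated tilted temperature: Proof in Appendix A).** *If (HB) is feasible, it has an optimal decoder of the form*

$$
q_t^\star(w\mid h)\ \propto\ \mathbf 1[w\in A_h]\ p_t(w\mid h)^{\lambda_h}\exp\big(\mu_hS^\star(hw)\big),
$$

*where $A_h\subseteq\mathcal W$, $\lambda_h,\mu_h\ge0$, and $S^\star(hw)$ is the probability of passing when $q^\star$ continues from $hw$.*

The practical decoder of PGS, TMAD-Gated, also truncates, selects its prices locally and tilts by a success score. It has the shape of this optimum, although its score is trained on fixed-temperature rollouts.

**Remark 2 (Truncation is necessary).** Take a Markov chain on $\{0,1,2\}$ started at $1$. Let $p(\cdot\mid0)=(1-2\rho,\rho,\rho)$ with $\rho\le3^{-6}$, and let the other rows be uniform. Banning token $0$ meets $(\beta,\gamma)=(\log2,\log3)$. A full-support decoder can emit $0^n$. For large $n$, the floor forces it to put average mass at least $1/5$ on the other tokens along that sequence, which violates the ceiling.

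### 3.2 Feasible Budgets and Online Price Tracking

Suppose $p_t(\cdot\mid h)=p(\cdot\mid x)$, where the state $x\in\mathcal W^d$ consists of the last $d\ge1$ tokens and the prompt supplies the initial state. Write $xw$ for the next state, and $\Xi_{a,n}(x)$ for (2) with $n$ steps remaining. Define

$$
g(a)=\lim_{n\to\infty}\tfrac1n\log\Xi_{a,n}(x),\qquad
\mathcal R=\{(\beta,\gamma):\ \beta-a\gamma\le g(a)\ \text{ for all } a\ge0\}.
$$

Let $e^{P(a)}$ and $\phi_a$ be the Perron eigenvalue and eigenvector of $(\mathcal M_af)(x)=\sum_wp(w\mid x)^af(xw)$.

> **Algorithm 1: Truncated temperature with deficit tracking.**
>
> Split the horizon into $J=\lceil(n/d)^{2/3}\rceil$ blocks of length at most $\ell=\lceil n/J\rceil$. Set $\alpha=1/(\ell B\sqrt J)$ and $Z_1=Z_2=0$. For each block:
>
> 1. Set $a=\exp(\alpha(Z_2-Z_1))$.
> 2. Compute (2), with the end of the block as the horizon.
> 3. Sample the block from (3). At each step, add $\beta-H(q_t)$ to $Z_1$ and $\mathrm{CE}(q_t,p_t)-\gamma$ to $Z_2$.

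**Theorem 2 (The feasible region: Proof in Appendix B).** *The limit $g(a)$ exists and is independent of $x$. Let $n\ge d$.*

*(i) If (HB) is feasible at $(\beta,\gamma)$, then $(\beta-dB/n,\ \gamma+dB/n)\in\mathcal R$.*

*(ii) If $(\beta,\gamma)\in\mathcal R$, Algorithm 1 meets the hard budgets $(\beta-\varepsilon_n,\gamma+\varepsilon_n)$, where $\varepsilon_n=5B(d/n)^{1/3}$.*

*(iii) We have $0\le P(a)-g(a)\le\log(1+(1+a)B)$. Moreover, $g(a)=P(a)$ if and only if, for every $x$, $\phi_a(xw)$ does not depend on $w$.*

Under perfect calibration, the optimum of (PE) is the sequence law proportional to $p^a$. Its budgets satisfy $\beta-a\gamma=P(a)+O(1/n)$, and its long-horizon conditionals are proportional to $p(w\mid x)^a\phi_a(xw)$. Unless these conditionals are plain per-token temperature, Theorem 2 shows that for large $n$ no decoder meets those budgets on every sequence.

### 3.3 The Optimal Value: A Probit Law

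Let $u=u_r\in(0,1)$ and $L=\log(1/u)$. If a pooled budget $K\le L$ is imposed only on average, the optimum shifts the log-odds of passing, as in PGS. Its pass rate $\bar v\ge u$ solves $\mathrm{KL}(\mathrm{Ber}(\bar v)\|\mathrm{Ber}(u))=K$.

Under a hard budget, it also matters how the verdict is revealed. We measure the influence of single tokens by

$$
\Lambda:=\mathbb E_r\sum_{t=1}^n|S_t-S_{t-1}|^3,\qquad S_t:=\mathbb E_r[U\mid w^t].
$$

The expected sum of squared increments is always $u(1-u)$, so small $\Lambda$ means that this variance arrives in small steps. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Probit law: Proof in Appendix C).** *Fix $K_0<\infty$. As $\Lambda\to0$,*

$$
v_r(K)=\Phi\big(\Phi^{-1}(u)+\sqrt{2K}\big)+o(1),
$$

*uniformly over $K\in[0,K_0]$ and over all alphabets, horizons, references and verifiers.*

To first order in the increments, the decoder in the proof is

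$$
q_t(w\mid h)\propto r_t(w\mid h)\exp\big(\sqrt{2y}\ \Phi^{-1}(S_t(hw))\big),
$$

where $y$ is the unspent budget. Its potential is the probit of the reference pass probability.

The gap from averaged budgets is large. For fixed $K>0$ and $u\to0$, we have $\bar v\sim K/L$, while the probit expression is $u^{1-o(1)}$. The sample size needed for constant pass@$k$ is therefore linear in $L$ under averaged budgets and exponential in $L$ under hard ones. At $u=10^{-6}$ and $K=1$, the two pass rates are about $0.095$ and $0.0004$.

**Remark 3 (Count-threshold verifiers).** Fix an i.i.d. reference. Let $U$ be any Boolean function of a fixed number of tests "at least $M$ tokens lie in $G$", with $\emptyset\ne G\subsetneq\mathcal W$. Then $|S_t-S_{t-1}|$ is at most the conditional probability that token $t$ is pivotal for some test. By the bound on binomial point masses, this is always $O((n-t+1)^{-1/2})$, and its mean is $O(n^{-1/2})$. Hence $\Lambda=O(\log n/\sqrt n)$.

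### 3.4 The Worst Case for Rarely Solved Tasks

We now allow decisive tokens. Let $\underline v(u,K)$ be the infimum of $v_r(K)$ over all alphabets, horizons, references and verifiers with $u_r=u$. For independent unit exponentials $E_1,E_2,\dots$, define

$$
Q(\kappa):=\inf\Big\{\Pr\Big(\sum_{i=1}^jc_iE_i\le\kappa\Big):\ j\ge1,\ c_i>0,\ \sum_ic_i=1\Big\}.
$$

**Theorem 4 (Exact worst case: Proof in Appendix D).** *For every $\kappa>0$ with $\kappa\ne1$,*

$$
\lim_{u\to0}\ \underline v\big(u,\ \kappa\log(1/u)\big)=Q(\kappa).
$$

*The limit is approached by independent binary tokens and verifiers that require a $1$ in each of several blocks.*

The law of large numbers gives $Q(\kappa)=0$ for $\kappa<1$. Roosta-Khorasani, Székely and Ascher (2015) prove that, for i.i.d. gamma variables $X_i$ of shape $s$ and unit rate and for $x>s+1/2$, the minimum of $\Pr(\sum_ic_iX_i<x)$ over convex weights is $\Pr(X_1<x)$. Taking $s=1$ gives

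$$
Q(\kappa)=1-e^{-\kappa}\qquad(\kappa>3/2).
$$

On average, $L$ nats buy certain success. As a hard budget, $0.99L$ nats may buy almost nothing. A hard budget of $2L$ nats always buys a pass rate of $1-e^{-2}-o(1)$, and in general no more.

**Concluding Remarks and Discussion.** Imposing the budgets on every sample changes the form of the optimal decoder, its feasible region and its value. Theorems 3 and 4 are sharp for the pooled budget and transfer to (HB) through Proposition 1. Outside the cases covered there, the pooled value is only an upper bound, and the two-budget value remains open. Our decoders are analytical constructions: they use exact pass probabilities or sweeps over $|\mathcal W|^d$ states. We have not studied their behavior with learned estimates.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Part (a) follows from $\mathrm{KL}(q_t\|p_t)=\mathrm{CE}(q_t,p_t)-H(q_t)$. For uniform $p$ the cross-entropy is constant, so the two programs coincide.

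For (b), the form of $r_t$ gives

$$
H(q_t)-H(r_t)=a\big[\mathrm{CE}(q_t,p_t)-\mathrm{CE}(r_t,p_t)\big]-D_t.
$$

Let $X$ be the sum of the bracketed terms along a sequence. The hard budgets are then equivalent to

$$
\sum_tD_t\le aX\le K, \tag{4}
$$

which proves (b).

For (c), run an optimizer of $v_r(K-x_0^2/\Sigma)$ for $n_0$ steps. By the Pinsker and Cauchy–Schwarz inequalities, these steps contribute $X'$ to $X$, with $|X'|\le B\sqrt{n_0K}$. Put $x=K/a-X'$, so $|x|\le x_0$. For $t>n_0$ use

$$
q_t=r_t\,(1+xf_t/\Sigma),\qquad f_t=-\log p_t-\mathrm{CE}(r_t,p_t).
$$

These are distributions because $\mathbb E_{r_t}f_t=0$ and $|xf_t|\le Bx_0\le\Sigma$. They add exactly $x$ to $X$. Since $\mathrm{KL}\le\chi^2$, they add at most $x^2/\Sigma$ to $\sum_tD_t$. Thus (4) holds, with the pass rate unchanged. ∎

*Proof of Theorem 1.* The decoders form a compact product of simplices. The feasible set is closed, because a sequence with positive probability under a limit of decoders eventually has positive probability under them. Hence an optimum $q$ exists.

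Process the prefixes from longest to shortest. At $h$, let $S(w)$ be the pass probability of the current decoder from $hw$. Replace $q_t(\cdot\mid h)$ by the distribution $q'$ of greatest entropy subject to

$$
\operatorname{supp}q'\subseteq\operatorname{supp}q_t,\qquad
\mathbb E_{q'}\log p_t\ge\mathbb E_{q_t}\log p_t,\qquad
\mathbb E_{q'}S\ge\mathbb E_{q_t}S.
$$

The old conditional satisfies these constraints, so $H(q')\ge H(q_t)$. No sequence enters the support, neither budget worsens on any remaining sequence, and the pass rate does not fall. The new decoder is therefore optimal.

On $A_h=\operatorname{supp}q'$, the entropy is differentiable at $q'$ and the constraints are affine. The Karush–Kuhn–Tucker conditions give $\log q'=\lambda_h\log p_t+\mu_hS+\text{const}$ on $A_h$, with $\lambda_h,\mu_h\ge0$. Later replacements do not affect the subtree below $h$, so $S(w)=S^\star(hw)$. ∎

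## B Proof of Theorem 2

**Step 1: The limit.** Put $G_n(x)=\log\Xi_{a,n}(x)$, interpreted by Lemma 1. Each step earns between $-aB$ and $B$, and any state $x'$ can be reached in $d$ deterministic steps. For $n\ge d$,

$$
G_n(x)\ge-daB+G_{n-d}(x')\ge G_n(x')-(1+a)dB.
$$

For $n<d$, the outer inequality follows from the range of the payoffs.

Concatenating decoders shows that $\min_xG_n(x)$ is superadditive. Choosing a worst prefix and then a worst continuation shows that $\max_xG_n(x)$ is subadditive. By Fekete's lemma, both have the same rate $g(a)$, and $\min G_n\le ng(a)\le\max G_n$. Hence, for all $n$ and $x$,

$$
|G_n(x)-ng(a)|\le(1+a)dB. \tag{5}
$$

Feasibility implies $n(\beta-a\gamma)\le G_n(x)$ for all $a\ge0$. With (5), this proves (i).

**Step 2: Tracking.** Let $z_1,z_2\in[-\ell B,\ell B]$ be the increments of $Z_1,Z_2$ over a block. By Lemma 1, (5) and $(\beta,\gamma)\in\mathcal R$, on every sequence in the support,

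$$
\frac{z_1+az_2}{1+a}\le dB.
$$

By the choice of $a$ and Hoeffding's lemma, the potential $\alpha^{-1}\log(e^{\alpha Z_1}+e^{\alpha Z_2})$ increases over the block by

$$
\frac1\alpha\log\frac{e^{\alpha z_1}+ae^{\alpha z_2}}{1+a}\le dB+\frac{\alpha\ell^2B^2}2.
$$

It starts at $\alpha^{-1}\log2$. Using $\ell\le2n/J$ and $(n/d)^{2/3}\le J\le2(n/d)^{2/3}$, we end with

$$
\max(Z_1,Z_2)\le JdB+(\log2+\tfrac12)\,\ell B\sqrt J\le5Bn(d/n)^{1/3}.
$$

This proves (ii).

**Step 3: Comparison with the partition function.** Let $\mathcal T$ be the operator in (2), so $\Xi_{a,n}=\mathcal T^n1$. It is monotone and positively homogeneous. For $f>0$ we have $\mathcal Tf\le\mathcal M_af$, with equality at $x$ exactly when $f(xw)$ is constant in $w$.

For the reverse comparison, order the tokens by decreasing $f(xw)$ and call their weights $\nu_i=p(w_i\mid x)^a$. Then $f(xw_i)\le\mathcal Tf(x)/(\nu_1+\dots+\nu_i)$, and

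$$
\frac{\mathcal M_af(x)}{\mathcal Tf(x)}\le\sum_i\frac{\nu_i}{\nu_1+\dots+\nu_i}\le1+\log\frac{\sum_i\nu_i}{\nu_1}\le1+(1+a)B.
$$

Iterating both comparisons gives the bounds in (iii).

If $\phi_a(xw)$ is always constant in $w$, then $\mathcal T\phi_a=e^{P(a)}\phi_a$, so $g(a)=P(a)$. Otherwise $\mathcal T\phi_a\le e^{P(a)}\phi_a$ is strict at some state. All entries of $\mathcal M_a^d$ are positive, so for some $\theta<1$,

$$
\mathcal T^{d+1}\phi_a\le\mathcal M_a^d\,\mathcal T\phi_a\le\theta e^{(d+1)P(a)}\phi_a.
$$

Iterating gives $g(a)<P(a)$. ∎

## C Proof of Theorem 3

Let $F(s,y)=\Phi(\Phi^{-1}(s)+\sqrt{2y})$, extended continuously to $[0,1]\times[0,\infty)$. It is nondecreasing in both arguments, and $F(s,0)=s$. In the interior, with $z=\Phi^{-1}(s)$, $b=\sqrt{2y}$ and $\varphi=\Phi'$,

$$
F_s=\frac{\varphi(z+b)}{\varphi(z)},\qquad F_{ss}=-\frac{bF_s}{\varphi(z)},\qquad F_y=\frac{\varphi(z+b)}b.
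$$

Therefore

$$
F_{ss}F_y+F_s^2=0. \tag{6}
$$

Fix $\varepsilon\in(0,1/10)$. On $[\varepsilon,1-\varepsilon]\times[\varepsilon,K_0+\varepsilon]$, the function $F$ is smooth and $F_y$ is bounded away from zero. Implied constants below depend only on $(\varepsilon,K_0)$. Let $\delta\le\varepsilon$ be sufficiently small in terms of these two parameters. Call $q$ *feasible* if it meets the pooled hard budget $K$.

**Step 1: Removing large increments.** Put $\Delta_t=S_t-S_{t-1}$. Let $\Delta_t''$ be $\Delta_t\mathbf 1[|\Delta_t|>\delta/2]$ minus its conditional $r$-mean, and let $\Delta_t'=\Delta_t-\Delta_t''$. Then

$$
|\Delta'_t|\le\delta,\qquad \mathbb E_r\sum_t|\Delta_t''|\le8\Lambda/\delta^2.
$$

Define $X_t=4\varepsilon+(1-8\varepsilon)(u+\sum_{i\le t}\Delta_i')$, stopped when it first leaves $[2\varepsilon,1-2\varepsilon]$. This is an $r$-martingale in $[\varepsilon,1-\varepsilon]$, with increments at most $\delta$ and $|X_0-u|\le4\varepsilon$.

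Outside the event $\mathcal B=\{\sum_t|\Delta_t''|>\varepsilon\}$, it is never stopped and $|X_n-U|\le5\varepsilon$. Markov's inequality gives $r(\mathcal B)\le8\Lambda/(\delta^2\varepsilon)$. A feasible $q$ has $\mathrm{KL}(q\|r)\le K_0$. By data processing, once $\Lambda$ is small enough,

$$
q(\mathcal B)\le\frac{K_0+\log2}{\log(1/r(\mathcal B))}\le\varepsilon. \tag{7}
$$

**Step 2: Total variance under a feasible decoder.** Let $\sigma_t^2=\mathbb E_{r_t}(X_t-X_{t-1})^2$ and $\psi(s)=2-s^2\in[1,2]$. Then $\mathbb E_{r_t}\psi(X_t)=\psi(X_{t-1})-\sigma_t^2$. By (1),

$$
\mathbb E_{q_t}\log\frac{\psi(X_t)}{\psi(X_{t-1})}\le D_t-\frac{\sigma_t^2}2.
$$

Summing gives $\mathbb E_q\sum_t\sigma_t^2\le2K_0+2\log2$, so

$$
\mathbb E_q\sum_t(\sigma_t^2+D_t)=O(1). \tag{8}
$$

**Step 3: One step.** Fix a prefix. Write $s=X_{t-1}$ and $\xi=X_t-s$, and take $y\le K_0+\varepsilon$ with $y-D_t\ge\varepsilon$. Put

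$$
\tau=F_y(s,y),\qquad f=F(s+\xi,y)-F(s,y).
$$

By (6), the second derivative of $e^{f/\tau}$ with respect to $\xi$ vanishes at $0$. Since $\mathbb E_{r_t}\xi=0$, Taylor's theorem gives $\mathbb E_{r_t}e^{f/\tau}=1+O(\delta\sigma_t^2)$. By (1),

$$
\max_{q_t}\big\{\mathbb E_{q_t}f-\tau D_t\big\}=\tau\log\mathbb E_{r_t}e^{f/\tau}=O(\delta\sigma_t^2), \tag{9}
$$

and the maximum is attained at $q_t^\circ\propto r_te^{f/\tau}$. The mean value theorem in the second argument of $F$ gives

$$
\mathbb E_{q_t}F(X_t,y-D_t)-F(s,y)=\mathbb E_{q_t}f-\tau D_t+O\big(D_t(\delta+D_t)\big). \tag{10}
$$

**Step 4: Upper bound.** For feasible $q$, put $y_t=K+\varepsilon-\sum_{i\le t}D_i\ge\varepsilon$. The left side of (10), at $y=y_{t-1}$, is at most $C\delta-cD_t$ for constants $C,c>0$. It is thus nonpositive unless $D_t=O(\delta)$. In the latter case, (9) and (10) bound it above by $O(\delta(\sigma_t^2+D_t))$. Summing and using (8),

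$$
\mathbb E_qX_n\le\mathbb E_qF(X_n,y_n)\le F(X_0,K+\varepsilon)+O(\delta).
$$

By (7),

$$
v_r(K)\le F(X_0,K+\varepsilon)+6\varepsilon+O(\delta). \tag{11}
$$

**Step 5: Lower bound.** Now put $y_t=K-\sum_{i\le t}D_i$. Use $q_t^\circ$ while $y_{t-1}\ge2\varepsilon$, and use $r_t$ afterwards. Since $f/\tau=O(\delta)$, each tilted step has $D_t=O(\delta)\le\varepsilon$. The decoder is therefore feasible, and Step 3 applies to each tilted step.

Let $T$ be the first time with $y_T<2\varepsilon$, or $n$ if there is none. By (8)–(10),

$$
\mathbb E_qF(X_T,y_T)\ge F(X_0,K)-O(\delta).
$$

If $T<n$, then $F(X_T,y_T)\le X_T+\sqrt\varepsilon$, and $X$ is a $q$-martingale from time $T$ on. Since $X_n\le F(X_n,K)$, in both cases

$$
F(X_T,y_T)\le\mathbb E_q[F(X_n,K)\mid w^T]+\sqrt\varepsilon.
$$

By (7), $\mathbb E_qF(X_n,K)\le u_q+\varepsilon+F(5\varepsilon,K_0)$. Hence

$$
v_r(K)\ge F(X_0,K)-\sqrt\varepsilon-\varepsilon-F(5\varepsilon,K_0)-O(\delta). \tag{12}
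$$

The function $F$ is uniformly continuous on $[0,1]\times[0,K_0+1]$, and $F(0,K_0)=0$. In (11) and (12), choose $\varepsilon$ small, then $\delta$, then $\Lambda$. ∎

## D Proof of Theorem 4

The natural decoder is the reference conditioned on passing. It can be wasteful under a hard budget: it may pay for a shortcut that is not drawn, and then pay again for another route. The next lemma removes this effect by a bounded change of measure.

**Lemma 2 (Separating forced jumps from rare jumps).** *Let $\nu$ be a law on $\mathcal W^n$. Suppose some prefix–token pairs are marked, each with one of $N$ colors, and every sequence in the support has at most $J$ marks. For $\eta\in(0,1)$ there are a constant $M=M(N,J,\eta)$ and a law $q\le M\nu$ with the following properties.*

*(a) All sequences in the support of $q$ have the same ordered list of colors.*

*(b) Let $R_i$ be the sum of the conditional $q$-probabilities of a mark, over the steps after mark $i-1$ up to and including mark $i$. For each $i$ there is a variable $V_i$, either the constant $1$ or a unit exponential, such that*

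$$
q(R_i>x+\eta\mid h)\le\Pr(V_i>x)+\eta
$$

*for all $x$ and every supported prefix $h$ ending at mark $i-1$. For $i=1$, the prefix is empty.*

*Proof.* We use induction on $J$. The case $J=0$ is trivial.

For each supported prefix $h$ ending at a first mark, apply the induction hypothesis to $\nu(\cdot\mid h)$. This gives a continuation law $q^h$ and a list of colors and laws $V_i$. Label a sequence by the color of its first mark together with this list, or by "none" if it has no mark. The number of labels is bounded by some $N'=N'(N,J)$. Condition $\nu$ on a label of probability at least $1/N'$, and call the result $\nu'$. If the label is "none", take $q=\nu'$.

Otherwise, let $\theta_t$ be the conditional $\nu'$-probability that step $t$ is marked. Let $\sigma$ be the first step, at or before the first mark, with $\theta_\sigma\ge\eta$. There are two cases.

*Case 1: $\sigma$ exists with probability greater than $\eta$.* Condition further on the first mark occurring at $\sigma$. This event has probability at least $\eta^2$. Under the new law, the probability of a mark is $0$ before $\sigma$ and $1$ at $\sigma$. Thus $R_1=1$, and we take $V_1=1$.

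*Case 2: $\sigma$ exists with probability at most $\eta$.* Keep $\nu'$. Since $(1-\theta)e^\theta\le1$, the process

$$
\mathbf 1[\text{no mark by step }t]\ \exp\Big(\sum_{s\le t}\theta_s\Big)
$$

is a supermartingale. If $\sigma$ does not exist and $R_1>x+\eta$, this process exceeds $e^x$ just before the mark. For $x\ge0$, the maximal inequality bounds the probability of this by $e^{-x}$. We take $V_1$ exponential.

In both cases, continue from the first mark with $q^h$. The conditioning events depend only on the prefix through that mark, so $q\le N'\eta^{-2}M(N,J-1,\eta)\,\nu$. The common label gives (a), and also (b) for $i\ge2$. ∎

### D.1 Lower bound

Only $\kappa>1$ needs proof. Fix $\kappa'\in(1,\kappa)$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Below, $L$ is sufficiently large in terms of $\varepsilon$ alone.

**Step 1: Marking the large jumps.** Let $\pi=r(\cdot\mid U=1)$. On its support, put

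$$
Y_t=\log\frac{\pi_t(w_t\mid w^{t-1})}{r_t(w_t\mid w^{t-1})}=\log\frac{S_t}{S_{t-1}},\qquad\text{so that }\sum_tY_t=L.
$$

Under $\pi$, the process $1/S_t$ is a supermartingale. Let $\mathcal G$ be the event that $\log S_t\ge\log S_s-\sqrt L$ for all $s\le t$. If $\mathcal G$ fails, then for some integer $0\le i\le L$, the process $L+\log S_t$ reaches at least $i$ and later falls below $i+1-\sqrt L$. The maximal inequality and a union bound give

$$
\pi(\mathcal G^c)\le(L+1)e^{1-\sqrt L}\le\tfrac12.
$$

Mark a step if $Y_t>\varepsilon L$. Its color is $Y_t/L$ rounded down to a multiple of $\varepsilon^2$. A sequence in $\mathcal G$ with $j$ marks has $j+1$ unmarked stretches, each contributing at least $-\sqrt L$. Therefore

$$
j\varepsilon L\le\sum_{\text{marks}}Y_t\le L+(j+1)\sqrt L.
$$

It follows that $j\le2/\varepsilon$ and that the colors sum to less than $1+\varepsilon^2$. Being multiples of $\varepsilon^2$, they sum to at most $1$.

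Apply Lemma 2 to $\pi(\cdot\mid\mathcal G)$ with $\eta=\varepsilon^2$. We obtain $q\le M\pi$, supported in $\mathcal G$, with $M$ depending only on $\varepsilon$. Call its colors $c_1,\dots,c_j$. Each $c_i\ge\varepsilon$, so mark $i$ satisfies $c_iL\le Y_t\le(1+\varepsilon)c_iL$.

**Step 2: The cost of $q$.** We have $D_t=\mathrm{KL}(q_t\|\pi_t)+\mathbb E_{q_t}Y_t$. Let $Y_t'$ equal $Y_t$ on unmarked steps and $0$ on marked steps, and put $W=\sum_t(\mathbb E_{q_t}Y_t'-Y_t')$. Since $\sum_tY_t'\le L(1-\sum_ic_i)$,

$$
\sum_tD_t\le\sum_t\mathrm{KL}(q_t\|\pi_t)+W+(1+\varepsilon)L\Big(1-\sum_ic_i+\sum_ic_iR_i\Big). \tag{13}
$$

The first term on the right has mean $\mathrm{KL}(q\|\pi)\le\log M$. It exceeds $\varepsilon L$ with probability at most $\varepsilon$.

To bound $W$, let $\omega(y)=\min(y^2,|y|)$. We use the elementary inequalities

$$
\omega(y)\le3(e^{-y}-1+y),\qquad \omega(y_1-y_2)\le4\omega(y_1)+4\omega(y_2).
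$$

The first implies $\mathbb E_{q_t}\omega(\log(q_t/\nu))\le3\,\mathrm{KL}(q_t\|\nu)$ for any distribution $\nu$. Writing $Y_t=\log(q_t/r_t)-\log(q_t/\pi_t)$, we get

$$
\mathbb E_{q_t}\omega(Y_t)\le12\big(D_t+\mathrm{KL}(q_t\|\pi_t)\big).
$$

On $\mathcal G$ we have $|Y_t'|\le\varepsilon L$, so $(Y_t')^2\le\varepsilon L\,\omega(Y_t)$. Also $\mathrm{KL}(q\|r)=L+\mathrm{KL}(q\|\pi)$. Since $W$ is a sum of martingale differences,

$$
\mathbb E_qW^2\le12\,\varepsilon L\,(L+2\log M)\le13\,\varepsilon L^2.
$$

Thus $W>\varepsilon^{1/3}L$ with probability at most $13\varepsilon^{1/3}$.

**Step 3: Comparison with exponentials.** Take the $V_i$ of Lemma 2 independent of each other and of the sequence. Replace $R_i-\eta$ by $V_i$ for $i=j,\dots,1$ in turn, conditioning each time on the prefix at mark $i-1$. By Lemma 2(b),

$$
q\Big(1-\sum_ic_i+\sum_ic_iR_i\le\kappa'+\varepsilon^2\Big)\ge\Pr\Big(1-\sum_ic_i+\sum_ic_iV_i\le\kappa'\Big)-2\varepsilon.
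$$

The constant $1$ is a limit of averages of independent unit exponentials. The variable on the right is therefore a weak limit of convex combinations of such exponentials. By the portmanteau theorem, the probability on the right is at least $Q(\kappa')$.

Choose $\varepsilon$ so that $2\varepsilon^{1/3}+(1+\varepsilon)(\kappa'+\varepsilon^2)\le\kappa$. Then (13) gives

$$
q\Big(\sum_tD_t\le\kappa L\Big)\ge Q(\kappa')-16\,\varepsilon^{1/3}.
$$

**Step 4: Enforcing the budget.** Follow $q$ until its next step would exceed the budget $\kappa L$, and use $r$ from then on. This decoder is feasible. It agrees with $q$ along every sequence in the support of $q$ that stays within budget, and all such sequences pass. Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\liminf\underline v(u,\kappa L)\ge Q(\kappa')$.

Sums of independent exponentials have log-concave distribution functions, so their infimum $Q$ is log-concave. By Markov's inequality, $Q$ is positive on $(1,\infty)$, and hence continuous there. Let $\kappa'\uparrow\kappa$.

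### D.2 Upper bound

Fix positive weights $c_1,\dots,c_j$ summing to $1$, and take $u$ small enough that every $u^{c_i}\le1/2$. Use $j$ blocks of $N$ independent binary tokens. In block $i$, let $r_t(1)=\theta_i$, where

$$
1-(1-\theta_i)^N=u^{c_i}.
$$

The verifier requires a $1$ in each block. Then $u_r=u$ and $N\theta_i\le-\log(1-u^{c_i})\le2u^{c_i}$.

Let $q$ meet the hard budget $\kappa L$, and write $y_t=q_t(1\mid w^{t-1})$. In block $i$,

$$
D_t\ge y_t\log(1/\theta_i)-\log2,\qquad D_t\ge y_t\log(y_t/\theta_i)-y_t.
$$

The first inequality shows that, on the support of $q$, every $y_t$ is at most a number $\zeta_N$ that is independent of $q$ and tends to $0$ as $N\to\infty$.

Let $R_i$ be the sum of $y_t$ in block $i$ through its first $1$, or through the whole block if there is none. By the second inequality and the log-sum inequality, block $i$ costs at least

$$
R_i\log\frac{R_i}{N\theta_i}-R_i\ \ge\ c_iLR_i+R_i\log\frac{R_i}2-R_i\ \ge\ c_iLR_i-2.
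$$

Hence $\sum_ic_iR_i\le\kappa+2j/L$ on the support of $q$.

Now realize $q$ with independent unit exponential clocks $E_1,\dots,E_j$. In block $i$, emit the first $1$ when the running sum of $-\log(1-y_t)$ reaches $E_i$, and use fresh randomness for the rest of the block. By memorylessness, this reproduces the conditionals of $q$. On a passing sequence, $E_i\le R_i/(1-\zeta_N)$ for every $i$. Therefore

$$
u_q\le\Pr\Big(\sum_ic_iE_i\le\frac{\kappa+2j/L}{1-\zeta_N}\Big).
$$

Let $N\to\infty$, then $u\to0$, and take the infimum over the weights. This gives $\limsup\underline v(u,\kappa L)\le Q(\kappa)$. ∎
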